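# Instrumented Difference-in-Differences with Common Shocks to Potential Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Researchers who use the timing of a policy as an instrument must choose between two designs. Instrumented difference-in-differences (DID-IV) allows treatment to trend in the control group, but a change in the return to treatment generally biases it, even if all units share that change. Fuzzy DID allows such a change, but needs a control group with a stable treatment rate. We show that staggered exposure can remove this choice. Our model imposes parallel trends up to unknown monotone shocks to each potential outcome, and it contains the functional-form-free version of both designs. With one unexposed cohort, it generally fails to identify the effect on compliers. With two, that effect has a closed form, under an overlap condition that we show to be necessary. Under the stationarity conditions of Fuzzy DID, we also identify the effect on units that would have taken up treatment without the policy. Our estimator is root-$N$ asymptotically normal, even when the densities of the two unexposed cohorts cross.

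## 1 Introduction

Consider a school reform that reaches different regions in different years and serves as an instrument for education. Two other things usually change during such a rollout. Schooling rises in the regions that the reform has not yet reached, and the wage structure moves for the educated and the uneducated alike.

Each available design handles one of these changes. The DID-IV design, extended to staggered exposure by Miyaji (2024), allows the rise in schooling. Its assumptions, however, do not survive a common increase in the return to schooling, unless the regions started with equal schooling rates. The changes-in-changes version of Fuzzy DID, due to de Chaisemartin and D'Haultfœuille (2018; hereafter dCDH), allows any monotone change in wages. It gives only bounds when schooling rises in the control group. Miyaji (2024, Section 6) compares the two designs with two groups and advises researchers on how to choose.

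In this paper, we ask whether a researcher with several cohorts still has to choose. We show that a second unexposed cohort is enough to avoid the choice.

We begin with a model that allows both changes. It requires the never exposed treatment and outcome to follow parallel trends in distribution, after an unknown increasing transformation that may depend on the period and the treatment status. The common trend cancels from the difference between two unexposed cohorts. Only the unknown transformation moves this difference, so the difference reveals the transformation. Correcting the Wald-DID estimand accordingly identifies the effect on compliers (Theorem 1). The overlap condition that we use is necessary. With a single unexposed cohort, it holds only if that cohort and the exposed one had identical distributions before exposure (Theorem 2).

We next turn to estimation. The densities of two cohorts often cross, and at a crossing the usual linearization of a quantile-quantile transform has a non-integrable singularity. We construct an estimator that first matches the crossings across periods, and we prove that it is root-$N$ asymptotically normal (Theorem 3).

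Finally, we return to Miyaji's comparison. He decomposes the target parameter of Fuzzy DID into an effect on compliers and an effect on *time compliers*, who enter treatment whether or not they are exposed. We identify both terms from repeated cross sections (Theorem 4).

Section 2 treats identification, Section 3 estimation, and Section 4 extensions. Section 5 relates our design to the two existing ones, and Section 6 closes the paper. The Appendix contains the proofs of the theorems.

### Related literature

Our paper belongs to the DID-IV literature (de Chaisemartin, 2010; Hudson, Hull, and Liebersohn, 2017; Miyaji, 2024; Raaschou-Pedersen, 2026), which maintains parallel trends in the never exposed outcome. de Chaisemartin et al. (2026) point out that this assumption restricts treatment effect heterogeneity. They accommodate time-varying effects by conditioning on a unit's baseline treatment, which requires panel data. When the control group trends, dCDH obtain point identification by assuming that effects are stable over time and equal for the switchers of both groups. We allow effects to change over time, and we do not tie the compliers' effects to those of any other units. Relative to dCDH's bounds, we add one restriction: the time compliers must be alike across cohorts.

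We also contribute to the literature on distributional DID. Roth and Sant'Anna (2023) show that parallel trends in distribution and the changes-in-changes model of Athey and Imbens (2006) are not nested; see also Fernández-Val et al. (2026). Our model contains both. Callaway et al. (2025) obtain robustness to the choice between DID and changes-in-changes from a comparison group whose pre-period distribution equals that of the treated group. We show that such a match is necessary in our model with one comparison group, and unnecessary with two. Callaway and Tsyawo (2023) use additional cohorts to remove finitely many linear factors, whereas we remove unknown functions.

The fact that a signed measure and its image can determine an increasing map is not ours. Vuong and Xu (2017) use it, under piecewise monotonicity, to link $Y(0)$ to $Y(1)$ with an independent instrument. We apply it across periods to cohorts that are not randomly assigned, and we leave the dependence between $Y(0)$ and $Y(1)$ free. Recovering complier distributions by subtraction goes back to Imbens and Rubin (1997).

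## 2 Staggered DID-IV designs with common shocks

### 2.1 Set up

We use the notation of Miyaji (2024) and drop the unit index. There are $T$ periods. A unit's cohort $E\in\{2,\dots,T,\infty\}$ is the date of its first exposure to the instrument, and exposure is permanent. We consider only cohorts of positive probability and assume that $\infty$ is one of them. If every cohort is eventually exposed, we stop the sample before the last exposure and relabel the last cohort as $\infty$.

The binary treatment in period $t$ is $D_t^e$ under first exposure at $e$, and $D_t=D_t^E$ is observed. The potential outcomes $Y_t(0)$ and $Y_t(1)$ are integrable. We observe $N$ i.i.d. units, either as a panel or as repeated cross sections. In the latter case, a unit's sampling date is independent of its potential outcomes and treatments given $E$.

**Assumption 1 (Staggered instrument).** (i) $Y_t=Y_t(D_t)$. (ii) $D_t^e=D_t^\infty$ for $t<e$. (iii) $D_t^e\ge D_t^\infty$ for $t\ge e$.

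These are Miyaji's exclusion, no carryover, no anticipation, and monotonicity conditions. For cohort $c$, period $r$, and $d\in\{0,1\}$, define

$$
\begin{aligned}
P^d_{c,r}(A)&=\mathbb P(Y_r\in A,\ D_r=d\mid E=c),\\
Q^d_{c,r}(A)&=\mathbb P(Y_r(d)\in A,\ D^\infty_r=d\mid E=c).
\end{aligned}
$$

The first measure is observed, and the second equals it when $c>r$. We call the signed measure $G^d_{c,r}=P^d_{c,r}-P^d_{\infty,r}$ the *gap* of cohort $c$. We write $|\mu|$ for the total variation measure of $\mu$, and $\varphi_\#\mu$ for the image of $\mu$ under a map $\varphi$.

### 2.2 Target parameter

Fix a cohort $e$ and a period $t\ge e$, and let $s=e-1$. The compliers are $CM=\{D_t^e>D_t^\infty\}$. Our target is Miyaji's cohort specific local average treatment effect on the treated,

$$CLATT_{e,t}=\mathbb E[Y_t(1)-Y_t(0)\mid E=e,\ CM].$$

We call a cohort *unexposed* if $c>t$.

### 2.3 Identifying assumptions

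**Assumption 2 (Parallel trends up to common shocks).** There are unknown increasing bijections $h_{d,r}:\mathbb R\to\mathbb R$ such that, with $U_r(d)=h_{d,r}^{-1}(Y_r(d))$, the difference

$$\mathbb P(U_r(d)\in A,\ D_r^\infty=d\mid E=c)-\mathbb P(U_{r-1}(d)\in A,\ D_{r-1}^\infty=d\mid E=c)$$

does not depend on $c$, for every $r\ge2$, every $d$, and every Borel set $A$.

Taking $A=\mathbb R$ gives parallel trends in the treatment. The assumption has two special cases.

- If every $h_{d,r}$ is the identity, it states that every bounded function of the never exposed outcome and treatment follows parallel trends. This is DID-IV, required to hold however the outcome is coded.
- If no unit would change treatment without exposure, and $U_r(d)$ is stationary given cohort and never exposed treatment, each difference is zero. This is dCDH's changes-in-changes model with stable control groups.

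Section 5 shows that, under dCDH's stationarity conditions, Assumption 2 restricts only the time compliers. It is a distributional restriction, so parallel trends in means do not imply it. Section 4 gives a counterpart for means.

**Assumption 3 (Continuity and relevance).** The observed outcomes have no atoms, and

$$\pi\equiv\mathbb E[D_t-D_s\mid E=e]-\mathbb E[D_t-D_s\mid E=\infty]>0.$$

Let $\varphi_d=h_{d,t}\circ h_{d,s}^{-1}$ be the shock between periods $s$ and $t$. Assumption 2 says that differences between cohorts are constant over time on the scale of $U$. Hence

$$Q^d_{c,t}-Q^d_{\infty,t}=\varphi_{d\#}\big(Q^d_{c,s}-Q^d_{\infty,s}\big)\quad\text{for all }c\text{ and }d.\tag{1}$$

To recover $\varphi_d$, define for $r\in\{s,t\}$

$$V^d_r(y)=\sum_{c>t}|G^d_{c,r}|\big((-\infty,y]\big),\qquad q_d(y)=\inf\{y':V^d_t(y')\ge V^d_s(y)\}.$$

Let $S^d$ be the support of $\sum_{c>t}|G^d_{c,s}|$. We say that *overlap* holds if

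$$|G^d_{e,s}|(\mathbb R\setminus S^d)=0\quad\text{for }d=0,1.\tag{2}$$

In words, on any interval where all unexposed cohorts had the same distribution in period $s$, cohort $e$ had that distribution too. It suffices that the sub-densities of two unexposed cohorts differ almost everywhere on a common interval support. Neither has to resemble cohort $e$.

We define the *Wald-TV estimand*, named after total variation, by

$$w^{TV}_{e,t}=\frac{\mathbb E[Y_t\mid E=e]-\mathbb E[Y_t\mid E=\infty]-\sum_d\int_{S^d}q_d\,dG^d_{e,s}}{\pi}.$$

When each $S^d$ covers the support of the outcome, this is the Wald-DID estimand with $Y_s$ replaced by $q_{D_s}(Y_s)$.

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(i) We have $q_d=\varphi_d$ on $S^d$, outside a countable set.*

*(ii) If overlap holds, then $w^{TV}_{e,t}=CLATT_{e,t}$. Moreover, for $d=0,1$,*

$$\mathbb P(Y_t(d)\in\cdot\mid E=e,\ CM)=\frac{2d-1}{\pi}\big(G^d_{e,t}-q_{d\#}G^d_{e,s}\big).$$

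*Proof.* Appendix A.1.

The intuition is as follows. The outcome distribution of the treated in an unexposed cohort changes for two reasons: the shock moves their outcomes, and new units join them. One cohort cannot separate these. The entrants cancel from the gap between two cohorts, so the gap plays the role of dCDH's stable control group. It can be negative in places, but a bijection commutes with taking total variation. This restores a monotone function whose quantiles can be matched.

**Remark 1.** The argument does not use the exposure dates of the unexposed cohorts. A single never exposed cohort can therefore be split by region, provided that Assumption 2 holds for the finer partition.

### 2.4 Necessity of overlap

Monotonicity places inequality restrictions on the shocks. The next assumption says that these are slack at the truth.

**Assumption 4 (Interior model).** For each $d$, $Y_t(d)$ takes values in an open interval $\mathcal I_d$, on which $Q^d_{\infty,t}$ has a continuous density. For every cohort $c\le t$, the measures $Q^d_{c,t}$ and $\mathbb P(Y_t(d)\in\cdot,\ D_t^c>D_t^\infty\mid E=c)$ have continuous, positive densities on $\mathcal I_d$.

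**Theorem 2.** *Suppose the true distribution satisfies Assumptions 1–4. Then Assumptions 1–3 point identify $CLATT_{e,t}$ if and only if overlap holds. If overlap fails, the identified set contains an open interval around the true value, even with panel data.*

*In particular, if $\infty$ is the only unexposed cohort, $CLATT_{e,t}$ is point identified if and only if $(Y_s,D_s)$ has the same distribution in cohorts $e$ and $\infty$.*

*Proof.* Appendix A.2.

The theorem holds for any number of pre-exposure periods, so a long history cannot replace the second unexposed cohort. Without that cohort, even the sign of the effect can be unknown.

**Example 1.** Let $T=2$, and let the outcomes of the untreated be uniform on $[0,1]$ in every cohort and period. Write $(a,a')$ for the function equal to $a$ on $[0,\frac12]$ and $a'$ on $(\frac12,1]$. The densities of $P^1_{c,r}$ are:

| | Period 1 | Period 2 |
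|---|---|---|
| Cohort $\infty$ | $(1/4,\ 1/4)$ | $(1/8,\ 3/8)$ |
| Cohort $2$ | $(1/2,\ 1/2)$ | $(3/8,\ 3/4)$ |

Here $\pi=1/16$. Let $\varphi_0$ be the identity, so that the compliers' $Y_2(0)$ is uniform on $[0,1]$.

If $\varphi_1$ is also the identity, $Q^1_{2,2}$ has density $(3/8,5/8)$. The compliers' $Y_2(1)$ is then uniform on $[\frac12,1]$, and $CLATT_{2,2}=1/4$. This is the Wald-DID estimand.

If instead $\varphi_1$ carries the uniform density to $(1/2,3/2)$, then $Q^1_{2,2}$ has density $(1/4,3/4)$ and $CLATT_{2,2}=-1/4$. This is dCDH's changes-in-changes (Wald-CIC) estimand.

By Lemma 1 in the Appendix, both values are consistent with the data. A further unexposed cohort with period-1 density $(3/4,3/4)$ separates them. Its period-2 density is $(5/8,7/8)$ in the first case and $(3/8,9/8)$ in the second.

## 3 Estimation and inference

Fix a cohort $c$ with $t<c<\infty$. We estimate the shocks from its gap alone. Let $I_{k,r}$ indicate that a unit belongs to cohort $k$ and is observed in period $r$, with $\mathbb E[I_{k,r}]>0$. Hats denote sample analogs.

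**Assumption 5 (Simple crossings).** For each $d$ and $r\in\{s,t\}$, the measures $P^d_{e,r}$, $P^d_{c,r}$, and $P^d_{\infty,r}$ are concentrated on a compact interval $\mathcal Y^d_r$ and have bounded densities. The density $g^d_r$ of $G^d_{c,r}$ is continuously differentiable on $\mathcal Y^d_r$ and nonzero at both endpoints. Its derivative is nonzero at each of its zeros.

This assumption implies overlap. We call the zeros of $g^d_r$ and the endpoints of $\mathcal Y^d_r$ *knots*, and the intervals between consecutive knots *segments*. The number of knots is finite but unknown.

The distribution function of $G^d_{c,r}$ is strictly monotone on each segment and reverses direction at each zero. By (1), $\varphi_d$ therefore maps the $j$th segment of period $s$ onto the $j$th segment of period $t$. On a segment $(y^-,y^+]$, let

$$F^d_r(y)=G^d_{c,r}((y^-,y])\big/G^d_{c,r}((y^-,y^+]).\tag{3}$$

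Corresponding segments have the same mass under the gap, and $F^d_t\circ\varphi_d=F^d_s$ on them.

**Algorithm 1.**

1. For each $d$ and $r\in\{s,t\}$, take the period-$r$ outcomes of units with $D_r=d$ in cohorts $c$ and $\infty$. Divide their range into $\lceil N^{3/10}\rceil$ equal bins.
2. Estimate the knots by the two ends of the range and by each bin edge at which the mass of $\widehat G^d_{c,r}$ changes sign. Count zero as positive.
3. Compute $\widehat F^d_r$ from (3) on each estimated segment. For $u$ in the $j$th segment of period $s$, let $\widehat q_d(u)$ be the first point $y$ of the closed $j$th segment of period $t$ with $\widehat F^d_t(y)\ge\widehat F^d_s(u)$. Use the right endpoint if there is no such point. Send points below or above all period-$s$ segments to the first or last knot of period $t$.
4. Compute $\widehat w^{TV}_{e,t}$ from the sample means, $\widehat\pi$, and $\sum_d\int\widehat q_d\,d\widehat G^d_{e,s}$.

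If the two periods yield different numbers of knots, or a denominator vanishes, we set the estimate to zero. This event has probability tending to zero.

To state the limit, define for $z$ inside a period-$s$ segment $J$

$$L_d(z)=\int_J\frac{\mathbf 1\{z\le u\}-F^d_s(u)}{g^d_t(\varphi_d(u))}\,dG^d_{e,s}(u).$$

For a function $X$ of $(Y_r,D_r)$, let

$$\xi_{k,r}[X]=\frac{I_{k,r}(X-\mathbb E[X\mid E=k])}{\mathbb E[I_{k,r}]}-\frac{I_{\infty,r}(X-\mathbb E[X\mid E=\infty])}{\mathbb E[I_{\infty,r}]}.$$

**Theorem 3.** *Suppose Assumptions 1–3 and 5 hold, and write $\theta=CLATT_{e,t}$. Then*

$$\sqrt N\,(\widehat w^{TV}_{e,t}-\theta)=\frac1{\sqrt N}\sum_{i=1}^N\psi_i+o_p(1)\ \xrightarrow{d}\ \mathcal N(0,\mathbb E[\psi^2]),$$

*where $\mathbb E[\psi^2]<\infty$ and*

$$
\begin{aligned}
\pi\psi={}&\xi_{e,t}[Y_t-\theta D_t]-\xi_{e,s}[\varphi_{D_s}(Y_s)-\theta D_s]\\
&+\xi_{c,t}\big[L_{D_t}(\varphi_{D_t}^{-1}(Y_t))\big]-\xi_{c,s}\big[L_{D_s}(Y_s)\big].
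\end{aligned}
$$

*Proof.* Appendix A.3.

The first line of $\psi$ is the influence function when the shocks are known, and the second accounts for estimating them. At distance $x$ from a crossing, inverting $F^d_t$ magnifies errors by a factor of order $1/x$, which is not integrable. Matching the knots reduces the error being magnified to order $\sqrt{x/N}$, and the product is integrable. The influence function then has at most logarithmic singularities.

If $\mathbb E[\psi^2]>0$, subsampling gives asymptotically valid confidence intervals for any subsample size that diverges and is $o(N)$ (Politis and Romano, 1994, Theorem 2.1). The linear representation also gives joint normality across pairs $(e,t)$, so the estimates can be aggregated with Miyaji's weights.

**Remark 2 (A test after exposure).** Under Assumption 5, an increasing bijection carries $G^d_{c,s}$ to $G^d_{c,t}$ if and only if the two sequences of segment masses coincide. For sufficiency, use $(F^d_t)^{-1}\circ F^d_s$ on each segment. By Step 1 of Appendix A.3, estimating the knots changes the estimated masses by $o_p(N^{-1/2})$. These equalities can therefore be tested as if the knots were known. Unlike a pre-trends test, this test concerns the period in which the effect is measured.

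## 4 Extensions

### Restrictions on means only

Suppose that $Y_r(d)=U_r(d)+\alpha_{d,r}$ for constants $\alpha_{d,r}$. Suppose also that the means of $D_r^\infty$ and $U_r(D_r^\infty)$ change equally from $s$ to $t$ in cohort $e$ and in every unexposed cohort. Miyaji's assumptions for not-yet-exposed controls imply this with $\alpha_{d,r}=0$.

Let $\beta_r=\alpha_{1,r}-\alpha_{0,r}$ and $p_c=\mathbb E[D_s\mid E=c]$. The trend in the never exposed outcome of cohort $c$ is then a constant plus $p_c(\beta_t-\beta_s)$. Hence the Wald-DID estimand equals

$$CLATT_{e,t}+(p_e-p_\infty)(\beta_t-\beta_s)/\pi.$$

Let $\Delta_c$ be the DID of the outcome between cohorts $c$ and $\infty$. An unexposed cohort has $\Delta_c=(p_c-p_\infty)(\beta_t-\beta_s)$. If $p_c\ne p_\infty$, it follows that

$$CLATT_{e,t}=\frac1\pi\Big(\Delta_e-\frac{p_e-p_\infty}{p_c-p_\infty}\,\Delta_c\Big).$$

### Ordered treatment

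Let $d$ range over $\{0,\dots,\bar d\}$ in Assumption 2, in (2), and in $w^{TV}_{e,t}$. Theorem 1(i) and equation (4) in the Appendix hold for each $d$. The numerator of $w^{TV}_{e,t}$ is thus $\mathbb E[Y_t(D^e_t)-Y_t(D_t^\infty)\mid E=e]$, and the denominator is $\mathbb E[D_t^e-D_t^\infty\mid E=e]$. Their ratio is Miyaji's cohort specific average causal response on the treated.

### Trends that differ across cohorts

Replace (1) by $Q^d_{c,t}-\varphi_{d\#}Q^d_{c,s}=X_c'B^d$. Here $X_c$ is a known vector of cohort characteristics and $B^d$ is an unknown vector of signed measures. Equation (1) is the case $X_c=1$.

Whenever $\sum_{c>t}\lambda_cX_c=0$, the map $\varphi_d$ carries $\sum_{c>t}\lambda_cP^d_{c,s}$ to $\sum_{c>t}\lambda_cP^d_{c,t}$. The proof of Theorem 1(i) applies with these combinations in place of the gaps. If $X_e=\sum_{c>t}\gamma_cX_c$, then

$$Q^d_{e,t}=\sum_{c>t}\gamma_cP^d_{c,t}+\varphi_{d\#}\Big(P^d_{e,s}-\sum_{c>t}\gamma_cP^d_{c,s}\Big).$$

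This identifies the counterfactual whenever the measure in parentheses is concentrated where $\varphi_d$ is identified.

## 5 Comparing the design with DID-IV and Fuzzy DID

Under overlap, the Wald-TV estimand reduces to the appropriate estimand in each special case of Assumption 2. If $\varphi_d$ is the identity, Theorem 1(i) makes it the Wald-DID estimand. In dCDH's model, $P^d_{\infty,t}=\varphi_{d\#}P^d_{\infty,s}$, so the terms for cohort $\infty$ cancel and leave the Wald-CIC estimand. The researcher need not know which case holds, or whether either does.

The two designs also have different targets. Fuzzy DID targets the switchers $SW=\{D_s<D_t\}$, who include the time compliers $TC=\{D_s^\infty<D_t^\infty\}$. To study these groups, we add conditions of the kind that dCDH impose.

**Assumption 6 (Time monotonicity and stationarity).** (i) $D_t^\infty\ge D_s^\infty$, and $m\equiv\mathbb E[D_t-D_s\mid E=\infty]>0$. (ii) For each $d$, $U_t(d)$ and $U_s(d)$ have the same distribution given $E$ and $D_s^\infty=d$.

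**Theorem 4.** *Suppose Assumptions 1 and 6 hold, with $U_r(d)=h_{d,r}^{-1}(Y_r(d))$ for some increasing bijections $h_{d,r}$.*

*(i) Equation (1) holds if and only if, for each $d$, $\mathbb P(Y_t(d)\in\cdot,\ TC\mid E=c)$ does not depend on $c$.*

*(ii) Suppose also that (1) and Assumption 3 hold, and that $P^d_{e,s}$ and $P^d_{\infty,s}$ are concentrated on $S^d$ for each $d$. Let $R_c=\mathbb E[Y_t-q_{D_s}(Y_s)\mid E=c]$. Then*

$$
\begin{aligned}
\mathbb E[Y_t(1)-Y_t(0)\mid E=e,\ TC]&=R_\infty/m,\\
\mathbb E[Y_t(1)-Y_t(0)\mid E=e,\ CM]&=(R_e-R_\infty)/\pi,\\
\mathbb E[Y_t(1)-Y_t(0)\mid E=e,\ SW]&=R_e/(m+\pi).
\end{aligned}
$$

*Proof.* Appendix A.4.

Part (i) gives the economic content of our model. The time compliers must have the same share, and the same marginal distributions of potential outcomes, in every cohort. All other units may differ freely across cohorts. A stable control group is the case in which there are no time compliers.

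Part (ii) identifies the targets of both designs, along with every term in Miyaji's decomposition of the switchers' effect. The first formula uses no exposed unit. Two cohorts with the same trend in treatment have a DID first stage of zero, yet in this model they identify a causal effect.

## 6 Conclusion

With two groups, DID-IV and Fuzzy DID can fit the same data and give effects of opposite sign. With a second unexposed cohort, the effect is identified in a model that contains the distributional versions of both, and it can be estimated at the parametric rate.

The approach has two limitations. It requires comparable time compliers across cohorts, which is a substantive assumption. It also draws its information from differences between unexposed cohorts, and our asymptotic theory holds those differences fixed. Inference when the unexposed cohorts are nearly identical remains open.

## Appendix A Proofs

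### A.1 Proof of Theorem 1

(i) For $c>t$, equation (1) reads $G^d_{c,t}=\varphi_{d\#}G^d_{c,s}$. A homeomorphism carries a Hahn decomposition to a Hahn decomposition, so $|G^d_{c,t}|=\varphi_{d\#}|G^d_{c,s}|$. Thus $V^d_t\circ\varphi_d=V^d_s$, and

$$q_d(y)=\inf\{\varphi_d(u):V^d_s(u)\ge V^d_s(y)\}.$$

This equals $\varphi_d(y)$ unless $V^d_s$ is constant on some interval $(y-\varepsilon,y]$. A point of $S^d$ with that property is the right endpoint of a component of the open set $\mathbb R\setminus S^d$. There are countably many such points.

(ii) Applying (1) to cohort $e$ gives

$$P^d_{e,t}-Q^d_{e,t}=G^d_{e,t}-\varphi_{d\#}G^d_{e,s}.\tag{4}$$

By Assumption 1, the left side equals $(2d-1)\,\mathbb P(Y_t(d)\in\cdot,\ CM\mid E=e)$. Taking total masses for $d=1$ gives $\mathbb P(CM\mid E=e)=\pi$.

The measure $|G^d_{e,s}|$ is atomless and concentrated on $S^d$. By (i), we may replace $\varphi_d$ by $q_d$ in (4), which gives the complier distributions. The function $\varphi_d$ is $|G^d_{e,s}|$-integrable, because $\varphi_{d\#}|G^d_{e,s}|=|Q^d_{e,t}-Q^d_{\infty,t}|$ has a finite first moment. Integrating $y$ against (4) and summing over $d$ gives $\pi\,CLATT_{e,t}=\pi\,w^{TV}_{e,t}$. ∎

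### A.2 Proof of Theorem 2

**Lemma 1.** *For each cohort $c\le t$, let $\widetilde Q^0_c$ and $\widetilde Q^1_c$ be measures with finite first moments and combined mass one. Suppose that $0\le\widetilde Q^1_c\le P^1_{c,t}$ and $\widetilde Q^0_c\ge P^0_{c,t}$. Then there are period-$t$ potential outcomes and treatments that satisfy Assumption 1, leave all observed variables unchanged, and have $Q^d_{c,t}=\widetilde Q^d_c$ for all $c\le t$.*

*Proof.* Set $D^E_t=D_t$ and $Y_t(D_t)=Y_t$. Set $D^\infty_t=D_t$ for unexposed units and for untreated units. Give a treated unit of cohort $c\le t$ the value $D_t^\infty=1$ with probability $(d\widetilde Q^1_c/dP^1_{c,t})(Y_t)$. Otherwise set $D_t^\infty=0$ and draw $Y_t(0)$ from the normalized measure $\widetilde Q^0_c-P^0_{c,t}$.

These last units have mass $(P^1_{c,t}-\widetilde Q^1_c)(\mathbb R)=(\widetilde Q^0_c-P^0_{c,t})(\mathbb R)$, so $Q^d_{c,t}=\widetilde Q^d_c$ for both $d$. Finally, set $D_t^{e'}=D_t^\infty$ for $e'\ne E$, and set the remaining potential outcomes to zero. ∎

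Theorem 1 shows that overlap is sufficient. Suppose it fails for some $d$, and let $\Gamma_c=Q^d_{c,t}-Q^d_{\infty,t}$. By (1), the open set $O=\varphi_d(\mathbb R\setminus S^d)$ has $|\Gamma_c|(O)=0$ for all $c>t$, while $|\Gamma_e|(O)>0$. Hence there is a nondegenerate compact interval $J\subset O\cap\mathcal I_d$ on which the continuous density of $\Gamma_e$ has a strict sign.

Take a smooth, nonzero $\chi\ge0$ supported in the interior of $J$. For small $|\varepsilon|$, the map $\tau(y)=y+\varepsilon\chi(y)$ is an increasing diffeomorphism that equals the identity outside $J$. Put

$$\widetilde Q^d_c=Q^d_{\infty,t}+\tau_\#\Gamma_c,\qquad\widetilde Q^{1-d}_c=Q^{1-d}_{c,t}.$$

All total masses are unchanged, and $\widetilde Q^d_c=Q^d_{c,t}$ for $c>t$. For $c\le t$, the density of $\widetilde Q^d_c-Q^d_{c,t}$ vanishes outside $J$ and tends to zero uniformly on $J$ as $\varepsilon\to0$. By Assumption 4, the densities of $Q^d_{c,t}$ and $(2d-1)(P^d_{c,t}-Q^d_{c,t})$ are bounded away from zero on $J$. The conditions of Lemma 1 therefore hold for all small $|\varepsilon|$.

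Apply the lemma in period $t$ and keep the other periods as they were. Assumption 2 holds with $\tau\circ h_{d,t}$ in place of $h_{d,t}$, because the differences between cohorts on the scale of $U$ are unchanged. Assumption 3 concerns only observed variables. The value of $CLATT_{e,t}$ changes by $-\varepsilon\pi^{-1}\int\chi\,d\Gamma_e$. The integral is nonzero and $\varepsilon$ can take either sign, so the identified set contains an open interval around the truth.

If $\infty$ is the only unexposed cohort, then $S^d$ is empty, and overlap means that $G^0_{e,s}=G^1_{e,s}=0$. ∎

### A.3 Proof of Theorem 3

Fix $d$ and suppress it. Write $\nu_r=G_{c,r}$, $\eta=G_{e,s}$, $b=N^{-3/10}$, and $\rho=b\log N$. Constants $C$ depend only on the distribution of the data. Unless stated otherwise, all bounds are uniform and hold on an event whose probability tends to one.

Apply Bernstein's inequality within each cohort-period cell, with a union bound over intervals whose endpoints lie on a grid of mesh $1/N$. Since the densities are bounded, each cell measure $P$ satisfies, for every interval $A$ of length $|A|$,

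$$|(\widehat P-P)(A)|\le C\Big(\sqrt{|A|\log N/N}+\log N/N\Big)=o\big(b\max\{|A|,b\}\big).\tag{5}$$

The last equality uses $\sqrt{\log N/(Nb)}=o(b)$.

**Step 1: Knots.** The density of $P_{c,r}+P_{\infty,r}$ is at least $|g_r|$, which is bounded below near the ends of $\mathcal Y_r$. The two outer knots are therefore estimated within $b^2$, and the bin width $\omega$ is of exact order $b$. By (5), each bin average $\widehat\nu_r(B)/\omega$ is within $o(b)$ of $\nu_r(B)/\omega$.

Choose disjoint fixed neighborhoods of the zeros on which $|g'_r|\ge1/C$. Bins not contained in these neighborhoods receive the correct sign. Within a neighborhood, adjacent population averages differ by at least $\omega/C$ in a fixed direction, so the sample averages are strictly monotone. Bins at distance at least $\omega$ from the zero also receive the correct sign. Thus each zero produces exactly one estimated knot, within $2\omega$ of it, and there are no other interior knots.

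Since $|g_r|\le Cb$ within $2\omega$ of a zero, (5) gives

$$\widehat\nu_r(A)=O(b^2)\quad\text{for every interval }A\text{ lying between a knot and its estimate.}\tag{6}$$

At the outer knots, (6) follows from $|A|\le b^2$.

**Step 2: Expansion of $\widehat F_r$.** Fix corresponding true segments $J_s$ and $J_t$, with common mass $M\neq0$. Let $f_r=g_r/M$, and let $x_r(y)$ be the distance from $y\in J_r$ to the nearer endpoint. Then $f_r\ge x_r/C$.

Near an endpoint, $\min\{F_r,1-F_r\}$ is of exact order $x_r^2$ if the endpoint is a zero, and of exact order $x_r$ otherwise. Corresponding endpoints are of the same kind, and $F_t\circ\varphi=F_s$. Hence $x_t(\varphi(u))$ and $x_s(u)$ are of the same order, and $\varphi'=f_s/(f_t\circ\varphi)$ is bounded.

Extend $F_r$ by $0$ and $1$ outside $J_r$, and define

$$\ell_r(y)=\frac1M\int_{J_r}\big(\mathbf 1\{z\le y\}-F_r(y)\big)\,d(\widehat\nu_r-\nu_r)(z).$$

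Expanding the ratio (3) and using (5) and (6) gives, on the whole estimated segment,

$$\widehat F_r=F_r+\ell_r+O(b^2).\tag{7}$$

Inequality (5) also gives

$$
\begin{aligned}
|\ell_r(y)-\ell_r(y')|&=o\big(b\max\{|y-y'|,b\}\big),\\
|\ell_r(y)|&\le C\sqrt{x_r(y)\log N/N}\quad\text{if }x_r(y)\ge b.
\end{aligned}\tag{8}
$$

For the second bound, apply (5) to the interval from $y$ to the nearer endpoint, and use $\min\{F_r,1-F_r\}\le Cx_r$ on that side.

Now take $y'\le y-b$ in the estimated segment, and suppose that one of the two points lies in $J_r$ with $x_r\ge\rho/C$. Move the other point to the nearest end of $J_r$ if it lies outside. This changes neither $F_r$ nor $\ell_r$, and the distance $w$ between the points remains at least $b$. Since $x_r$ is concave, $F_r(y)-F_r(y')\ge w\rho/C$. This dominates the errors $o(bw)+O(b^2)$ from (7) and (8), so

$$\widehat F_r(y')<\widehat F_r(y).\tag{9}$$

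**Step 3: Away from the knots.** Let $u\in J_s$ have $x=x_s(u)\ge\rho$. Put $y=\varphi(u)$ and

$$a(u)=\frac{\ell_s(u)-\ell_t(\varphi(u))}{f_t(\varphi(u))}.$$

By (8), $|a(u)|\le C\sqrt{\log N/(Nx)}=o(b)$. For $|v|\le2b$, Taylor's theorem with (7) and (8) gives

$$\widehat F_t(y+v)-\widehat F_s(u)=f_t(y)\,(v-a(u))+O(b^2).$$

Recall that $f_t(y)\ge x/C$, and note that $b^2/x=o(b)$. For a large constant $C_1$, the right side is positive at $v=a(u)+C_1b^2/x$ and negative for $v\in[-2b,\ a(u)-C_1b^2/x]$. For $y'\le y-2b$, inequality (9) gives $\widehat F_t(y')<\widehat F_t(y-b)<\widehat F_s(u)$. Therefore

$$|\widehat q(u)-\varphi(u)-a(u)|\le C_1b^2/x.\tag{10}$$

**Step 4: Near the knots.** Suppose $u$ lies in the estimated segment, within $\rho$ of the left end of $J_s$. Let $u'\in J_s$ be at distance $2\rho$ from that end. By (9), $\widehat F_s(u)<\widehat F_s(u')$, so $\widehat q(u)$ lies between the estimated left end of $J_t$ and $\widehat q(u')$. Step 1, inequality (10), and the Lipschitz property of $\varphi$ give $|\widehat q(u)-\varphi(u)|\le C\rho$.

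At the right end, the same argument applies with the inequalities reversed. For points of $\mathcal Y_s$ outside all estimated segments, the bound follows directly from Step 1.

**Step 5: Integration.** Define $a$ and $x_s$ segment by segment on $\mathcal Y_s$. Let $\mu$ be the sum of $P_{e,s}$, $P_{\infty,s}$, and their sample analogs, so that $\mu\ge|\eta|+|\widehat\eta|$. By (5), $\mu(A)\le C|A|$ for intervals with $|A|\ge b$. Hence $\mu\{x_s<\rho\}\le C\rho$, and a dyadic decomposition gives $\int_{x_s\ge\rho}x_s^{-1}d\mu\le C\log N$. Steps 3 and 4 yield

$$\int(\widehat q-\varphi)\,d\widehat\eta=\int_{x_s\ge\rho}a\,d\widehat\eta+O(\rho^2+b^2\log N).$$

The remainder is $o(N^{-1/2})$.

We next replace $\widehat\eta$ by $\eta$ on the right side. Partition $\{x_s\ge\rho\}$ into intervals $B$ with lengths between $b/2$ and $b$, and pick $u_B\in B$. By (8), the bound $|a|=o(b)$, and the Lipschitz property of $f_t\circ\varphi$, we have $|a(u)-a(u_B)|\le Cb^2/x_s(u)$ on $B$. Thus

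$$\Big|\int_{x_s\ge\rho}a\,d(\widehat\eta-\eta)\Big|\le Cb^2\log N+C\sum_B\sqrt{\frac{\log N}{Nx_s(u_B)}}\sqrt{\frac{b\log N}{N}}.$$

Since $\sum_Bb\,x_s(u_B)^{-1/2}\le C$, the last term is $O(b^{-1/2}\log N/N)=o(N^{-1/2})$.

Finally, condition on the cell indicators, with all cell sizes at least $N/C$. Then $\mathbb E[\ell_r(y)^2]\le Cx_r(y)/N$, so $\mathbb E\int_{x_s<\rho}|a|\,d|\eta|\le C\sqrt{\rho/N}$. We conclude that

$$\int\widehat q\,d\widehat\eta-\int\varphi\,d\eta=\int\varphi\,d(\widehat\eta-\eta)+\int a\,d\eta+o_p(N^{-1/2}).\tag{11}$$

**Step 6: The influence function.** Consider the integrand that defines $L(z)$. If $x_s(u)<x_s(z)$, then $|\mathbf 1\{z\le u\}-F_s(u)|\le Cx_s(u)$, so the integrand is bounded. Elsewhere its absolute value is at most $C/x_s(u)$. The integral is therefore absolutely convergent, with absolute integral at most $C(1+|\log x_s(z)|)$.

It follows that $L$ and $L\circ\varphi^{-1}$ are square integrable under bounded densities. Fubini's theorem and $Mf_t=g_t$ give

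$$\int a\,d\eta=\int L\,d(\widehat\nu_s-\nu_s)-\int L\circ\varphi^{-1}\,d(\widehat\nu_t-\nu_t).$$

Substitute this into (11) and sum over $d$. Using Theorem 1 and linearizing the cell means, we obtain

$$\widehat\pi\,(\widehat w^{TV}_{e,t}-\theta)=\frac\pi N\sum_{i=1}^N\psi_i+o_p(N^{-1/2}).$$

Since $\widehat\pi\to_p\pi>0$, the central limit theorem completes the proof. ∎

### A.4 Proof of Theorem 4

(i) Assumption 6(ii) gives

$$\varphi_{d\#}Q^d_{c,s}=\mathbb P(Y_t(d)\in\cdot,\ D_s^\infty=d\mid E=c).\tag{12}$$

With Assumption 6(i), this implies

$$Q^d_{c,t}-\varphi_{d\#}Q^d_{c,s}=(2d-1)\,\mathbb P(Y_t(d)\in\cdot,\ TC\mid E=c).$$

Equation (1) says exactly that the left side does not depend on $c$.

(ii) The proof of Theorem 1 uses Assumption 2 only through (1). Hence $q_{D_s}(Y_s)=\varphi_{D_s}(Y_s)$ almost surely in cohorts $e$ and $\infty$. In these cohorts $D_s=D_s^\infty\le D_t$, so (12) gives

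$$R_c=\mathbb E[Y_t(D_t)-Y_t(D_s)\mid E=c]=\mathbb E[(Y_t(1)-Y_t(0))\mathbf 1_{SW}\mid E=c].$$

In cohort $\infty$, $SW=TC$ has probability $m$. By (i), the time compliers of cohort $e$ have the same share and the same mean effect, $R_\infty/m$. In cohort $e$, $SW$ is the disjoint union of $TC$ and $CM$, which have probabilities $m$ and $\pi$. The three formulas follow. ∎

## References

Athey, S., and G. W. Imbens (2006): "Identification and Inference in Nonlinear Difference-in-Differences Models," *Econometrica*, 74, 431–497.

Callaway, B., D. Dyal, P. H. C. Sant'Anna, and E. S. Tsyawo (2025): "Beyond Parallel Trends: An Identification-Strategy-Robust Approach to Causal Inference with Panel Data," arXiv:2511.21977.

Callaway, B., and E. S. Tsyawo (2023): "Treatment Effects in Staggered Adoption Designs with Non-Parallel Trends," working paper.

de Chaisemartin, C. (2010): "A Note on Instrumented Difference in Differences," working paper.

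de Chaisemartin, C., and X. D'Haultfœuille (2018): "Fuzzy Differences-in-Differences," *Review of Economic Studies*, 85, 999–1028.

de Chaisemartin, C., X. D'Haultfœuille, F. Pasquier, D. Sow, and G. Vazquez-Bare (2026): "Difference-in-Differences for Continuous Treatments and Instruments with Stayers," arXiv:2201.06898.

Fernández-Val, I., J. Meier, A. van Vuuren, and F. Vella (2026): "A Simple Distributional Difference-in-Differences Estimator for Univariate and Bivariate Outcomes," arXiv:2409.02311.

Hudson, S., P. Hull, and J. Liebersohn (2017): "Interpreting Instrumented Difference-in-Differences," working paper.

Imbens, G. W., and D. B. Rubin (1997): "Estimating Outcome Distributions for Compliers in Instrumental Variables Models," *Review of Economic Studies*, 64, 555–574.

Miyaji, S. (2024): "Instrumented Difference-in-Differences with Heterogeneous Treatment Effects," arXiv:2405.12083, revised version.

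Politis, D. N., and J. P. Romano (1994): "Large Sample Confidence Regions Based on Subsamples under Minimal Assumptions," *Annals of Statistics*, 22, 2031–2050.

Raaschou-Pedersen, J. S. (2026): "Doubly Robust Instrumented Difference-in-Differences," arXiv:2605.03699.

Roth, J., and P. H. C. Sant'Anna (2023): "When Is Parallel Trends Sensitive to Functional Form?" *Econometrica*, 91, 737–747.

Vuong, Q., and H. Xu (2017): "Counterfactual Mapping and Individual Treatment Effects in Nonseparable Models with Binary Endogeneity," *Quantitative Economics*, 8, 589–610.
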